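# The Exact Coverage of Leave-One-Out Tuned Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs, Cherian and Candès correct quantile regression by moving its level or its offset until the leave-one-out coverage reaches a target. We ask for the finite-sample law of the resulting coverage. The number of covered points may cross a target $k$ several times. We prove that, when the crossings are counted with their signs, the training-conditional coverage has exactly the law $\mathrm{Beta}(k,n+1-k)$. This holds in every dimension, for every continuous response distribution and for every strongly convex semialgebraic penalty. Split conformal prediction needs $n$ additional observations to obtain the same law. For isotonic, total variation, Lipschitz and hierarchical models the crossing is unique, so a single deterministic fit has exact coverage. For ridge quantile regression in the Gaussian linear model, the last crossing of the additive adjustment satisfies the split conformal guarantee up to an exponentially small error, at every aspect ratio and every positive regularization level.

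## 1 Introduction

A fitted quantile often covers new responses less frequently than its nominal level suggests. When the dimension is proportional to the sample size, this gap persists in the limit (Bai et al., 2021).

Two kinds of exact repair are well known. Split conformal prediction calibrates the fit on fresh data (Romano et al., 2019). If it uses the $k$th smallest of $n$ calibration scores, its training-conditional coverage is $\mathrm{Beta}(k,n+1-k)$ (Wilks, 1941; Vovk, 2012). Full conformal methods, such as that of Gibbs et al. (2025a), need no fresh data but refit for every test point. Their guarantee is marginal, and for general algorithms it has no training-conditional counterpart (Bian and Barber, 2023).

Gibbs et al. (2025b) proposed a cheaper alternative. They observed that the signs of the dual variables reveal which points are covered by their leave-one-out fits, and they tune the level or an offset until the right number are covered. Their theory shows that this count is consistent at a fixed parameter value, for Gaussian covariates with $d/n\to\gamma<2/\pi$.

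This procedure uses the same observations to fit and to calibrate, so one might expect it to be only approximately valid. We show that it obeys an exact, distribution-free identity. Let $p_1,\dots,p_{2M+1}$ be the true coverages at the successive places where the leave-one-out count crosses $k$. Then
$$
\mathbb E\big[\delta_{p_1}-\delta_{p_2}+\dots+\delta_{p_{2M+1}}\big]=\mathrm{Beta}(k,n+1-k).
$$

Section 2 defines the crossings. Section 3 states the identity and derives predictors with finite-sample guarantees. Section 4 treats high-dimensional linear models, where several crossings can occur. Proofs are in the appendices.

The closest exact results concern statistically equivalent blocks (Tukey, 1947), scenario optimization (Campi and Garatti, 2008) and their extensions to general boundary rules (Calafiore, 2026). Those rules are determined by a subsample, and the remaining observations can be deleted with no effect. In our setting all observations but one have nonzero dual variables, so that argument is unavailable. Other training-conditional results for fits that use the whole sample require stability (Liang and Barber, 2025), require $d\ll n$ (Duchi, 2025), or give convergence in probability (Gibbs and Candès, 2025). We know of no earlier exact coverage law for a regression tuned by cross-validation.

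**Notation:** The training data are $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$, and $(X,Y)$ is an independent copy. The coverage of a fixed function $q$ is $p(q)=\mathbb P(Y\le q(X))$. The pinball loss is $\ell_t(r)=tr-\min\{r,0\}$. We write $U_{n,k}\sim\mathrm{Beta}(k,n+1-k)$ for the $k$th smallest of $n$ independent uniform variables, with $U_{n,0}=0$ and $U_{n,n+1}=1$.

## 2 Methods

### 2.1 Level and additive adjustment

Both adjustments of Gibbs et al. (2025b) minimize
$$
\sum_{i=1}^n\ell_t(Y_i-c-X_i^\top\beta)+\mathcal R(\beta). \tag{2.1}
$$

- The *additive adjustment* fixes $t=\tau\in(0,1)$, minimizes over $\beta$, and tunes $\theta=c\in\mathbb R$. For this method we put $k_0=0$.
- The *level adjustment* minimizes over $(c,\beta)$ and tunes $\theta=t\in(0,1)$. For this method we put $k_0=1$.

A *fit* at $\theta$ is the function $q(x)=c+x^\top\beta$ given by a minimizer. The following assumption is in force throughout.

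**Assumption 1.** The data are i.i.d., and the law of $Y$ given $X$ has no atoms. The penalty $\mathcal R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and semialgebraic, and $\mathcal R-\lambda\|\cdot\|^2$ is convex for some $\lambda>0$.

Ridge regularization qualifies, alone or added to a lasso penalty, a group lasso penalty or linear constraints. The constant $\lambda$ may be arbitrarily small, and no moments are required.

### 2.2 Crossings of the leave-one-out coverage

Call $\theta$ *critical* if some $Z_i$ lies on the graph of a fit at $\theta$ computed without $Z_i$. For other $\theta$, let $N(\theta)$ be the number of observations covered by their leave-one-out fits.

**Lemma 2.1.** *Let $n\ge2k_0$. Almost surely, the number of critical values is bounded by a deterministic constant, and the fit at each of them is unique. Between critical values, $N$ is constant and equals the number of negative coordinates of any dual solution. It starts at $k_0$ and ends at $n-k_0$.*

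Fix an integer $k$ with $k_0<k\le n-k_0$. For target coverage $\tau$ one takes $k=\lceil\tau(n+1)\rceil$. The indicator $\mathbf 1\{N(\theta)\ge k\}$ jumps at an odd number of points
$$
\theta_1<\theta_2<\dots<\theta_{2M+1},
$$
which we call *crossings*. The odd ones are up-crossings and the even ones are down-crossings. Let $q_j$ be the fit on all $n$ points at $\theta_j$, and let $p_j=p(q_j)$. Binary search converges to an up-crossing at the cost of one regression per step.

## 3 Exact coverage in finite samples

Our main result applies to both adjustments.

**Theorem 3.1.** *For every bounded measurable $\varphi$,*
$$
\mathbb E\sum_{j=1}^{2M+1}(-1)^{j+1}\varphi(p_j)=\mathbb E\,\varphi(U_{n,k}).
$$

The reason is as follows. At the moment when $Z_i$ becomes covered or uncovered, its dual variable is zero. Deleting $Z_i$ at that moment changes neither the fit nor the other dual variables. Each step of $N$ can therefore be described through a sample of size $n-1$. Integrating over $Z_i$ gives a recursion in $n$, which is the recursion satisfied by uniform order statistics.

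**Corollary 3.1.** *If $\hat p$ is the coverage at any data-dependent choice of up-crossing, then*
$$
d_{\mathrm{TV}}(\hat p,U_{n,k})\le\mathbb E M .
$$
*If $p_1\le\dots\le p_{2M+1}$ almost surely, then $U_{n,k}$ lies between $p_1$ and $p_{2M+1}$ in the stochastic order.*

Gibbs et al. (2025b) use binary search because they typically find $N$ to be monotone. Whenever this holds almost surely, the tuned fit has exactly the split conformal law. The next result gives a large class of models in which it does.

**Theorem 3.2.** *Suppose that $X\in\{0,e_1,\dots,e_d\}$ and that*
$$
\mathcal R(\beta)=\sum_{0\le u<v\le d}\psi_{uv}(\beta_u-\beta_v),\qquad \beta_0:=0,
$$
*for convex functions $\psi_{uv}:\mathbb R\to\mathbb R\cup\{\infty\}$. Then, for either adjustment, $M=0$ almost surely. Consequently,*
$$
p(q_1)\sim\mathrm{Beta}(k,n+1-k)\qquad\text{and}\qquad\mathbb P(Y\le q_1(X))=\frac{k}{n+1}.
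$$

Here $X$ encodes an arbitrary finite covariate space, which may be far larger than the sample. After adding any positive ridge term, the theorem covers isotonic constraints for any partial order, Lipschitz constraints for any metric, and total variation or Laplacian penalties on any graph.

It also covers ridge regression on indicators of groups that are nested or disjoint. Indeed, if the model is parametrized by its fitted value in each group, the penalty becomes a sum of squared differences between each group and its parent.

**Example 3.1.** Let $X$ be a fair $\{0,1\}$ coin and let $Y$ be an independent uniform variable. Apply the additive adjustment with $n=2$, $k=1$ and $\mathcal R(\beta)=\lambda\beta^2$, where $2\lambda<\tau$. Write $m=\min\{Y_1,Y_2\}$. The coverage is $m$ if $X_1=X_2=0$, is $m/2$ if $X_1=X_2=1$, and is $(Y_i+m)/2$ if only $X_i$ equals one. These three laws differ, but their mixture has density exactly $2(1-u)$.

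For general covariates, validity can be recovered by taking a running maximum along the path.

**Theorem 3.3.** *Let $\bar q(x)$ be the supremum of $q(x)$ over all fits at parameters $\theta\le\theta_{2M+1}$. Then $\mathbb P(Y\le\bar q(X))\ge k/(n+1)$.*

Like the jackknife-minmax of Barber et al. (2021), this predictor attains the nominal level without refitting at test time. It uses one solution path in place of $n$ leave-one-out fits. It can be conservative when the fitted curves cross, so we next study single fits in that case.

## 4 High-dimensional coverage

This section concerns the additive adjustment. We first bound the number of crossings without a model. Write $M_k$ for the value of $M$ at target $k$.

**Proposition 4.1.** *Suppose that $Y$ given $X$ has a density bounded by $\bar f$, and that $\Sigma=\mathbb E XX^\top$ is finite. Then*
$$
\frac1n\sum_{k=1}^n\mathbb E M_k\le\frac{\bar f\,\|\Sigma\|_{\mathrm{op}}\,n}{8\lambda}.
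$$

Under the usual scaling $\lambda\asymp n$, a typical target is thus crossed a bounded number of times, whatever the dimension. To obtain a sharp guarantee, we turn to the Gaussian linear model used in the simulations of Gibbs et al. (2025b).

**Assumption 2.** We have $X\sim\mathcal N(0,I_d)$ and $Y=X^\top\tilde\beta+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $X$, $\sigma>0$ is fixed and $\tilde\beta$ is deterministic. The penalty is $\lambda\|\beta\|^2$. As $n\to\infty$,
$$
d/n\to\gamma\in(0,\infty),\qquad 2\lambda/n\to L\in(0,\infty),\qquad\|\tilde\beta\|\to b<\infty,
$$
and $k/n$ has a limit in $(0,1)$.

**Theorem 4.1.** *Under Assumption 2 there is a constant $C$ such that, for all $n$ and all $u\in[0,1]$,*
$$
\mathbb P(p_{2M+1}\le u)-Ce^{-n/C}\;\le\;\mathbb P(U_{n,k}\le u)\;\le\;\mathbb P(p_1\le u)+Ce^{-n/C}. \tag{4.1}
$$
*In particular, $\mathbb P(Y\le q_{2M+1}(X))\ge k/(n+1)-Ce^{-n/C}$. Moreover, for every Borel set $A$,*
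$$
\mathbb E\,\#\{j:p_j\in A\}\le C\,\mathbb P(U_{n,k}\in A)+Ce^{-n/C}. \tag{4.2}
$$

By (4.1), the affine fit at the last crossing inherits the lower tail of split conformal prediction, with no inflation of the level. By (4.2), every crossing has coverage $k/(n+1)+O_{\mathbb P}(n^{-1/2})$, including the one found by binary search.

Theorem 4.2 of Gibbs et al. (2025b) allows other noise laws and penalties, but it treats a fixed offset, gives no rate, and requires $\gamma<2/\pi$.

Besides Theorem 3.1, the proof needs control of the derivative of the true coverage. Let $\beta(c)$ and $p(c)$ denote the slope and the coverage at offset $c$.

**Proposition 4.2.** *Under Assumption 2, for every compact interval $K$ there is a constant $C$ such that*
$$
\inf_{c\in K}\mathbb P\big(p'(c)\ge1/C\ \text{ and }\ \|\beta'(c)\|\le C\big)\ge1-Ce^{-n/C}.
$$

## 5 Conclusions

Tuning quantile regression by its leave-one-out coverage reproduces the law of split conformal prediction, once the crossings are counted with signs. For the graph penalties of Theorem 3.2 there is only one crossing. In the Gaussian linear model, the last crossing keeps the guarantee up to an exponentially small error.

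Our results fix the penalty in advance. If it is selected from a grid, the tail bounds survive through a union bound, but we no longer obtain an exact law. We also do not claim that a single crossing is exactly valid for arbitrary designs.

## A Proofs for Sections 2 and 3

### A.1 Preliminaries

Let $S$ be a sample with $|S|\ge k_0$, and write $S-i$ for the sample without $Z_i$. A function $q$ is a fit and $\eta$ is a dual solution if and only if
$$
\eta_i\in\partial\ell_t(Y_i-q(X_i)),\qquad \sum_i\eta_iX_i\in\partial\mathcal R(\beta),\qquad\text{and, for the level adjustment, }\sum_i\eta_i=0. \tag{A.1}
$$
Thus every dual solution certifies every fit. The dual solutions form a convex set, and (A.1) is preserved under limits.

Let $\beta^\circ$ minimize $\mathcal R$. Strong monotonicity of $\partial\mathcal R$ gives
$$
\|\beta-\beta^\circ\|\le\frac1{2\lambda}\Big\|\sum_i\eta_iX_i\Big\|. \tag{A.2}
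$$
The slope is unique by strong convexity and bounded by (A.2). It is therefore continuous in $\theta$.

For the level adjustment, the intercept is any $t$-quantile of the values $Y_i-X_i^\top\beta$. It is unique and continuous unless $|S|t$ is an integer. At such a level it ranges over the interval from its left limit up to its right limit. Inserting these intervals gives a continuous *path* $s\mapsto(\theta_s,q_s)$ through all fits, with $\theta_s$ nondecreasing. For the additive adjustment we simply take $s=\theta$. Since $Y$ given $X$ has no atoms, $p_s=p(q_s)$ is continuous.

We use three standard facts about semialgebraic sets (van den Dries, 1998). They are closed under first-order definitions. Fibres in a semialgebraic family have a uniformly bounded number of components. A semialgebraic function of one variable is $C^1$, and either constant or strictly monotone, on each of finitely many pieces.

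It follows that the sets $\{s:y\le q_s(x)\}$ and $\{s:y=q_s(x)\}$ have a number of components bounded uniformly in the data and in $(x,y)$. For given data and $x$, the second set is finite for all but finitely many $y$. Hence the path almost surely meets an independent observation only a bounded number of times.

The next lemma is a form of Proposition 3.1 and Lemma A.1 of Gibbs et al. (2025b).

**Lemma A.1.** *Fix $\theta$ and $i\in S$, where $|S|>k_0$.*

*(a) Some dual solution for $S$ has $\eta_i=0$ if and only if some fit for $S-i$ passes through $Z_i$. That fit is then the only fit for $S$, and each such $\eta$ restricts to a dual solution for $S-i$.*

*(b) Otherwise, $\eta_i(Y_i-q'(X_i))>0$ for every dual solution $\eta$ for $S$ and every fit $q'$ for $S-i$.*

*Proof.* We have $0\in\partial\ell_t(r)$ exactly when $r=0$. Part (a) follows by adding or deleting a zero coordinate in (A.1). The fit is unique because its slope is unique and it passes through $Z_i$.

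For (b), extend a dual solution $\eta'$ for $S-i$ by $\eta'_i=0$. Let $r$ be the residuals of a fit for $S$, and let $r'$ be those of $q'$. Monotonicity of $\partial\mathcal R$ gives
$$
\sum_j(\eta_j-\eta_j')(r_j-r_j')\le0.
$$
The intercept contributes nothing here, because either $c=c'$ or both dual vectors sum to zero. The terms with $j\ne i$ are nonnegative, so $\eta_ir_i'\ge\eta_ir_i\ge0$. By (a), neither $\eta_i$ nor $r_i'$ vanishes. ∎

*Proof of Lemma 2.1.* Each $Z_i$ is independent of the path of $S-i$, which bounds the number of critical values. Lemma A.1 and continuity of the paths give all remaining claims except the end values.

For the additive adjustment the slope is bounded, so the fits tend to $\pm\infty$ as $c\to\pm\infty$. Thus $N$ runs from $0$ to $n$, and $p_s$ runs from $0$ to $1$.

For the level adjustment, (A.1) gives $\|\eta\|_1\le2|S|\min\{t,1-t\}$. Hence $\beta\to\beta^\circ$ at both ends. The intercept tends to the minimum and the maximum of the variables $Y_i-X_i^\top\beta^\circ$, which are i.i.d. and have no atoms. Thus $N$ runs from $1$ to $n-1$, and the end values of $p_s$ have the laws of $U_{n,1}$ and $U_{n,n}$. ∎

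### A.2 Decomposing a crossing

Let $|S|\ge2k_0+1$. The sample $S-i$ has finitely many fits at its own critical values, and they are independent of $Z_i$. Almost surely none of them passes through $Z_i$. With Lemma A.1, this gives the following almost sure property.

> **(G)** If a dual solution for $S$ at $\theta$ has $\eta_i=0$, then $\theta$ is not critical for $S-i$. All other coordinates of $\eta$ are then nonzero, and exactly $N_{S-i}(\theta)$ of them are negative.

Let $\Delta_i(\theta)\in\{0,\pm1\}$ be the jump at $\theta$ of the indicator that $Z_i$ is covered by its leave-one-out fit. Several indicators may jump at once. The next lemma separates these jumps.

**Lemma A.2.** *Almost surely, for all $\theta$ and $k$,*
$$
\mathbf 1\{N_S(\theta+)\ge k\}-\mathbf 1\{N_S(\theta-)\ge k\}=\sum_{i:\Delta_i(\theta)\ne0}\Delta_i(\theta)\,\mathbf 1\{N_{S-i}(\theta)=k-1\}. \tag{A.3}
$$

*Proof.* Let $\eta^-$ and $\eta^+$ be subsequential limits of dual solutions from the left and the right of $\theta$. Then $\eta(a)=(1-a)\eta^-+a\eta^+$ is a dual solution at $\theta$ for every $a\in[0,1]$. Each $\eta_i^\pm$ either vanishes or has the sign of the $i$th leave-one-out residual on the corresponding side.

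For each $i$ with $\Delta_i\ne0$, choose $a_i\in[0,1]$ with $\eta_i(a_i)=0$. By (G), the $a_i$ are distinct, and $\eta_j(a_i)\ne0$ for $j\ne i$.

The function $\eta_j(a)$ is affine. If $\Delta_j=0$, its sign at $a_i$ is therefore the common left and right sign. If $\Delta_j\ne0$, it has the right-hand sign when $a_j<a_i$ and the left-hand sign when $a_j>a_i$.

Now flip the indicators one at a time, in increasing order of $a_i$. The count moves from $N_S(\theta-)$ to $N_S(\theta+)$ in unit steps. By (G), step $i$ goes between $N_{S-i}(\theta)$ and $N_{S-i}(\theta)+1$, in direction $\Delta_i$. Summing the changes in the indicator that the count is at least $k$ gives (A.3). ∎

### A.3 Proof of Theorem 3.1

Write $\Lambda_{S,k}(\varphi)=\sum_j(-1)^{j+1}\varphi(p_j)$. For $k=k_0$ and $k=|S|+1-k_0$, define it to be $\varphi$ evaluated at the initial and the final value of $p_s$, respectively. We prove by induction on $n=|S|\ge2k_0$ that
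$$
\mathbb E\Lambda_{S,k}(\varphi)=\mathbb E\varphi(U_{n,k})\qquad\text{for }k_0\le k\le n+1-k_0.
$$
The two extreme values of $k$ were treated in the proof of Lemma 2.1. These are the only values when $n=2k_0$.

Let $n>2k_0$ and $k_0<k\le n-k_0$. Put $T=S-n$, and let $(\theta_s,q_s,p_s)$ refer to the path of $T$. For $z=(x,y)$, let $m_z$ be the signed measure that records the jumps of $s\mapsto\mathbf 1\{y\le q_s(x)\}$.

Multiply (A.3) by $\varphi$ of the coverage at $\theta$, and sum over $\theta$. When $\Delta_i(\theta)\ne0$, the fit for $S$ is the fit for $S-i$ that passes through $Z_i$. Exchangeability therefore gives
$$
\mathbb E\Lambda_{S,k}(\varphi)=n\,\mathbb E\int\mathbf 1\{N_T(\theta_s)=k-1\}\,\varphi(p_s)\,m_{Z_n}(ds).
$$
The total variation of $m_z$ is uniformly bounded, and $\mathbb E[m_{Z_n}((s,s'])\mid T]=p_{s'}-p_s$. Hence $p_s$ has bounded variation, and
$$
\mathbb E\Lambda_{S,k}(\varphi)=n\,\mathbb E\int\mathbf 1\{N_T(\theta_s)=k-1\}\,\varphi(p_s)\,dp_s. \tag{A.4}
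$$
The critical values of $T$ carry no $dp_s$-mass, because the fit is unique there and $p_s$ is continuous.

Both sides of the theorem are integrals against finite signed measures, so it suffices to treat continuous $\varphi$. Let $\Psi'=\varphi$, so that $\varphi(p_s)\,dp_s=d\Psi(p_s)$. Summing over the intervals on which $N_T\ge j$ gives
$$
\int\mathbf 1\{N_T(\theta_s)\ge j\}\,d\Psi(p_s)=\Psi(p_{\mathrm{final}})-\Lambda_{T,j}(\Psi),\qquad k_0\le j\le n-k_0.
$$
Subtract the case $j=k$ from the case $j=k-1$, and apply the induction hypothesis:
$$
\begin{aligned}
\mathbb E\Lambda_{S,k}(\varphi)&=n\,\mathbb E\big[\Psi(U_{n-1,k})-\Psi(U_{n-1,k-1})\big]\\
&=n\int_0^1\varphi(u)\,\mathbb P(U_{n-1,k-1}<u\le U_{n-1,k})\,du\\
&=\int_0^1\varphi(u)\,n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}\,du.
\end{aligned}
$$
The last line is $\mathbb E\varphi(U_{n,k})$. ∎

### A.4 Consequences

*Proof of Corollary 3.1.* Let $\nu^+(A)$ and $\nu^-(A)$ be the expected numbers of up-crossings and down-crossings with $p_j\in A$. By Theorem 3.1,
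$$
\mathbb P(\hat p\in A)\le\nu^+(A)=\mathbb P(U_{n,k}\in A)+\nu^-(A),
$$
and $\nu^-(A)\le\mathbb EM$. If the $p_j$ are ordered and $\varphi$ is nondecreasing, the alternating sum lies between $\varphi(p_1)$ and $\varphi(p_{2M+1})$. ∎

*Proof of Theorem 3.2.* We show that fits increase pointwise with $\theta$, using the lattice argument of Topkis (1978). Applied to the leave-one-out samples, this makes $N$ nondecreasing, so that $M=0$.

Put $f_v=c+\beta_v$ for $0\le v\le d$, and let $v_i$ be the vertex encoded by $X_i$. The objective becomes
$$
F_t(f)=\sum_i\ell_t(Y_i-f_{v_i})+\sum_{u<v}\psi_{uv}(f_u-f_v).
$$
Convexity of the $\psi_{uv}$ gives $F_t(f\wedge f')+F_t(f\vee f')\le F_t(f)+F_t(f')$.

First let $f$ and $f'$ be the fits at offsets $c<c'$. Then $f\wedge f'$ and $f\vee f'$ have offsets $c$ and $c'$, so both are optimal. Uniqueness gives $f=f\wedge f'$.

Next let $f$ and $f'$ be fits at levels $t<t'$. Since $F_{t'}(f)=F_t(f)+(t'-t)\sum_i(Y_i-f_{v_i})$,
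$$
F_t(f\wedge f')+F_{t'}(f\vee f')\le F_t(f)+F_{t'}(f')-(t'-t)\sum_i(f_{v_i}-f'_{v_i})_+ .
$$
Thus $f\wedge f'$ is optimal at $t$ and agrees with $f$ at the sampled vertices. Two fits at the same level differ by a constant, so again $f=f\wedge f'$. ∎

*Proof of Theorem 3.3.* Take a sample $S$ of size $n+1$. Let $B$ be the set of $i$ for which $Y_i$ exceeds the envelope computed from $S-i$. By exchangeability, it suffices to show that $|B|\le n+1-k$.

Let $\theta^*$ be the first parameter at which, for some $i\in B$, a fit for $S-i$ passes through $Z_i$. Before $\theta^*$, every point of $B$ is uncovered by its leave-one-out fit. If no such parameter exists, Lemma 2.1 gives $|B|\le k_0$, and we are done.

Otherwise, take a limit of dual solutions from the left of $\theta^*$. It is nonnegative on $B$. Move linearly towards a dual solution at $\theta^*$ that has a zero in $B$, and stop when a coordinate in $B$ first vanishes. This produces a dual solution $\eta$ that is nonnegative on $B$ and has $\eta_i=0$ for some $i\in B$.

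By the definition of $B$, the parameter $\theta^*$ lies beyond the last crossing of $S-i$. By (G), $\eta$ has $N_{S-i}(\theta^*)\ge k$ negative coordinates. None of them is in $B$. ∎

## B Proofs for Section 4

From now on $\mathbf X$ is the design matrix, $\mathbf Y$ is the response vector, and $r=\mathbf Y-c\mathbf 1-\mathbf X\beta$.

### B.1 Proof of Proposition 4.1

Take solutions at offsets $c_1<c_2$. Monotonicity of $\partial\ell_\tau$ and strong monotonicity of $\partial\mathcal R$ give
$$
(c_2-c_1)\,\mathbf 1^\top\big(\eta(c_1)-\eta(c_2)\big)\ge2\lambda\|\beta(c_1)-\beta(c_2)\|^2 .
$$
The sum $\mathbf 1^\top\eta$ stays in an interval of length $n$. Divide by $c_2-c_1$, sum over a partition, and refine the partition. For every sample of size at most $n$, this yields
$$
\int_{\mathbb R}\|\beta'(c)\|^2\,dc\le\frac n{2\lambda}. \tag{B.1}
$$

Let $f$ be the conditional density of the response, and define
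$$
J_\pm(c)=\mathbb E_X\big[f(q_c(X)\mid X)\,(1+X^\top\beta'(c))_\pm\big].
$$
A change of variables on each monotone piece of $c\mapsto q_c(X)$ shows that $J_+$ and $J_-$ are the rates at which the path passes upwards and downwards through a fresh observation. In particular, $dp=(J_+-J_-)\,dc$. Since $(1+a)_-\le a^2/4$, (B.1) gives
$$
\int J_-\le\frac{\bar f\|\Sigma\|_{\mathrm{op}}n}{8\lambda},\qquad\int J_+=1+\int J_-. \tag{B.2}
$$

By (A.3), every crossing contains a step in its own direction with $N_{S-i}=k-1$. The argument for (A.4), applied to one direction at a time, therefore gives
$$
\nu^\pm(A)\le n\,\mathbb E\int\mathbf 1\{N_T(c)=k-1,\ p(c)\in A\}\,J_\pm(c)\,dc. \tag{B.3}
$$
The right side is computed from a sample $T$ of size $n-1$. Take $A=[0,1]$ in the bound for $\nu^-$, sum over $k$, and apply (B.2). ∎

### B.2 The limiting equations

Assumption 2 is now in force. An event is *overwhelming* if it fails with probability at most $Ce^{-n/C}$. We write $A_n\rightsquigarrow a$ if $|A_n-a|\le\delta$ overwhelmingly for each $\delta>0$. By (A.2) and the usual bound on the norm of a Gaussian matrix, overwhelmingly
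$$
\|\beta(c)\|\le C\quad\text{and}\quad\|\mathbf Y-\mathbf X\beta(c)\|\le C\sqrt n\qquad\text{for all }c. \tag{B.4}
$$

Let $G\sim\mathcal N(0,1)$. For $z\in\mathbb R$ and $w>0$, let $H$ be the projection of $(G-z)/w$ onto $[\tau-1,\tau]$. Put $\mu=\mathbb P(\tau-1<H<\tau)$ and $\omega=\mathbb EH^2$. For $s>0$ and $\rho=ws$, consider the equations
$$
L\rho+\mu=\gamma,\qquad s^2=\sigma^2+(L\rho b/\gamma)^2+\rho^2\omega/\gamma. \tag{B.5}
$$
Eliminating $s=(\gamma-\mu)/(Lw)$ leaves
$$
1=\frac{\sigma^2L^2w^2}{(\gamma-\mu)^2}+\frac{L^2b^2w^2}{\gamma^2}+\frac{w^2\omega}{\gamma}.
$$
Both $\mu$ and $w^2\omega$ increase with $w$. On the interval where $\mu<\gamma$, the right side therefore has positive derivative in $w$, and it runs from $0$ to $\infty$.

So (B.5) has a unique solution for each $z$. By the implicit function theorem, this solution is $C^1$ in $z$. Since $s(z)>\sigma$, the function
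$$
c_\infty(z)=z\,s(z)
$$
is $C^1$ and tends to $\pm\infty$ as $z\to\pm\infty$.

**Lemma B.1.** *Fix $z$, and let $c=c_n\to c_\infty(z)$. Put $u=\beta-\tilde\beta$ and $I=\{i:\tau-1<\eta_i<\tau\}$. Then*
$$
\sigma^2+\|u\|^2\rightsquigarrow s^2\qquad\text{and}\qquad|I|/n\rightsquigarrow\mu.
$$
*The quantities $\|\beta\|^2$, $\beta^\top u$, $\|\eta\|^2/n$, $\|\eta_I\|^2/n$, $\mathbf 1^\top\eta_I/n$ and $\eta^\top(r+c\mathbf 1)/n$ converge in the same sense to continuous functions of $z$.*

*Proof.* We use Gaussian comparison to locate the optimizers, as in Miolane and Montanari (2021). Let $\bar{\mathbf X}$ have rows $(X_i,\xi_i)$, and let $v=(\tilde\beta-\beta,\sigma)$. The Lagrangian is
$$
\mathcal L(\beta,r,\eta)=\sum_i\ell_\tau(r_i)+\lambda\|\beta\|^2+\eta^\top(\bar{\mathbf X}v-c\mathbf 1-r).
$$
Define $\mathcal L^*$ by replacing $\eta^\top\bar{\mathbf X}v$ with $\|v\|g^\top\eta+\|\eta\|\bar h^\top v$. Here $g\in\mathbb R^n$ and $\bar h=(h,h_{d+1})\in\mathbb R^{d+1}$ are independent standard Gaussian vectors.

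Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3) states that, over deterministic compact sets for $(\beta,r)$ and for $\eta$,
$$
\begin{aligned}
\mathbb P\Big(\min_{\beta,r}\max_\eta\mathcal L<x\Big)&\le2\,\mathbb P\Big(\min_{\beta,r}\max_\eta\mathcal L^*\le x\Big),\\
\mathbb P\Big(\max_\eta\min_{\beta,r}\mathcal L>x\Big)&\le2\,\mathbb P\Big(\max_\eta\min_{\beta,r}\mathcal L^*\ge x\Big).
\end{aligned} \tag{B.6}
$$
Neither inequality requires convexity. By (B.4), we may restrict to $\|\beta\|\le C$, $\|r\|\le C\sqrt n$ and $\|\eta\|\le2\sqrt n$, with $C$ large. Below, $o(n)$ denotes a term whose supremum norm on this domain, divided by $n$, is $\rightsquigarrow0$.

Let $\eta_i^*$ be the value of $H$ at $G=g_i$, and put
$$
r^*=s(g-z\mathbf 1)-\rho\eta^*,\qquad\beta^*=\frac\mu\gamma\tilde\beta+\frac\rho\gamma\sqrt{\frac\omega n}\,h,\qquad V=\lambda\|\beta^*\|^2+\eta^{*\top}r^*.
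$$
Then $\eta_i^*\in\partial\ell_\tau(r_i^*)$. Bernstein's inequality, Gaussian integration by parts and (B.5) give
$$
\frac{\|\eta^*\|^2}n\rightsquigarrow\omega,\qquad\frac{g^\top\eta^*}n\rightsquigarrow\frac\mu w,\qquad\|v^*\|\rightsquigarrow s,\qquad\frac{\bar h^\top v^*}{\sqrt n}\rightsquigarrow-\rho\sqrt\omega.
$$
Also, $V/n$ converges to a constant, and $\eta^{*\top}r^*/n$ converges to a positive constant.

*The dual side.* For $\eta\in[\tau-1,\tau]^n$,
$$
\mathcal L^*(\beta^*,0,\eta)=V-(\eta^*-\eta)^\top r^*-\rho\big(\|\eta\|\|\eta^*\|-\eta^\top\eta^*\big)+o(n).
$$
Both subtracted terms are nonnegative. With $a=\|\eta\|/\|\eta^*\|$, we have
$$
\|\eta-a\eta^*\|^2=2a\big(\|\eta\|\|\eta^*\|-\eta^\top\eta^*\big).
$$
If the second subtracted term is small relative to $n$, then $\eta$ is close to $a\eta^*$. If the first is also small, then $a$ is close to one. Hence, for each $\delta>0$ there is $\delta'>0$ such that, overwhelmingly, the value is at most $V-\delta'n$ whenever $\|\eta-\eta^*\|\ge\delta\sqrt n$.

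*The primal side.* We have $\mathcal L^*(\beta,r,\eta^*)\ge\mathcal L^*(\beta,0,\eta^*)$. Overwhelmingly $g^\top\eta^*>0$, and then the right side is $2\lambda$-strongly convex in $\beta$. By (B.5), its gradient at $\beta^*$ is
$$
n\Big(L\beta^*+\frac\mu\rho(\beta^*-\tilde\beta)-\sqrt{\omega/n}\,h\Big)+o(n)=o(n).
$$
Therefore $\mathcal L^*(\beta,r,\eta^*)\ge V+\lambda\|\beta-\beta^*\|^2-o(n)$.

Using $2\|\eta\|\|\eta^*\|\le\|\eta\|^2+\|\eta^*\|^2$, we also obtain
$$
\mathcal L^*(\beta,r,\eta)-\mathcal L^*(\beta,r,\eta^*)\ge(\eta-\eta^*)^\top(r^*-r)-\frac\rho2\|\eta-\eta^*\|^2-Cn\|\beta-\beta^*\|-o(n).
$$
Take $\eta=\eta^*+\epsilon(r^*-r)$ for a small constant $\epsilon>0$. This gives
$$
\max_\eta\mathcal L^*\ge V+\lambda\|\beta-\beta^*\|^2+\Big(\frac\epsilon2\|r-r^*\|^2-Cn\|\beta-\beta^*\|\Big)_+-o(n).
$$
So the value is at least $V+\delta'n$ whenever $\|\beta-\beta^*\|+\|r-r^*\|/\sqrt n\ge\delta$.

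*Comparison.* Applying (B.6) on the full domains shows that the optimal value of (2.1), divided by $n$, has the same limit as $V/n$.

Fix a Lipschitz function $\psi$. Apply (B.6) again on the deterministic set where one of
$$
\|\beta\|,\qquad\|\beta-\tilde\beta\|,\qquad\frac1n\sum_i\psi(r_i),\qquad\frac1n\sum_i\psi(\eta_i)
$$
differs by at least $\delta$ from the limit of its starred version. The restricted value is overwhelmingly separated from the optimum, so the solution avoids this set. Thus the two norms converge, and the empirical laws of $\eta$ and $r$ converge to those of $H$ and $s(G-z-wH)$.

The interval $(\tau-1,\tau)$ is open, so $|I|/n\ge\mu-\delta$ overwhelmingly. The inclusion $I\subseteq\{i:r_i=0\}$ and the closedness of $\{0\}$ give the matching upper bound. The fractions of dual variables at each endpoint then converge as well. The remaining claims follow from $\eta^\top r=\sum_i\ell_\tau(r_i)$ and $2\beta^\top u=\|\beta\|^2+\|u\|^2-\|\tilde\beta\|^2$. ∎

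### B.3 Proof of Proposition 4.2

Keep the setting of Lemma B.1, and put $s_n^2=\sigma^2+\|u\|^2$. We compute the law of the design given the solution. This is a Kac–Rice type of conditioning; see Celentano et al. (2023) for its use in a different problem.

*Step 1: a change of variables.* Fix the partition of the indices into $I$, $\{i:r_i>0\}$ and $\{i:r_i<0\}$, with $|I|\le d$. For almost every $\mathbf X$, the map
$$
(\eta_I,r_{I^c})\mapsto\mathbf Y=c\mathbf 1+\mathbf X\mathbf X^\top\eta/(2\lambda)+r
$$
is an affine bijection with Jacobian $\det(\mathbf X_I\mathbf X_I^\top/2\lambda)$.

Almost surely at most $d$ residuals vanish, and the images of the boundaries of the parameter regions are null sets. So almost surely one such partition holds with strict inequalities. It persists for nearby offsets, and hence
$$
\beta'(c)=-\mathbf X_I^\top(\mathbf X_I\mathbf X_I^\top)^{-1}\mathbf 1. \tag{B.7}
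$$
On a given partition, $(\mathbf X,\eta_I,r_{I^c})$ has density proportional to
$$
\det(\mathbf X_I\mathbf X_I^\top)\exp\Big(-\frac{\|\mathbf X\|_F^2}2-\frac{\|c\mathbf 1+r+\mathbf Xu\|^2}{2\sigma^2}\Big),\qquad u=\frac{\mathbf X^\top\eta}{2\lambda}-\tilde\beta.
$$

*Step 2: conditioning.* Condition on $(\eta,r,\beta)$, and assume that the quantities in Lemma B.1 are close to their limits. Choose an orthonormal basis $f_1=u/\|u\|,f_2,\dots,f_d$ with $\beta\in\operatorname{span}(f_1,f_2)$ and $\beta^\top f_2\ge0$. Let $P=\mathrm{Id}-\eta\eta^\top/\|\eta\|^2$.

Without the determinant, the conditional law is Gaussian on the affine space $\{\mathbf X^\top\eta=2\lambda\beta\}$. Completing the square shows that, under this law,
$$
\mathbf Xf_1=a_1\eta-\frac{\|u\|}{s_n^2}(c\mathbf 1+r)+\frac\sigma{s_n}Pg_1,\qquad\mathbf Xf_2=a_2\eta+Pg_2,\qquad\mathbf Xf_l=Pg_l\quad(l\ge3).
$$
Here the $g_l$ are independent standard Gaussian vectors, and
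$$
a_1=\frac{2\lambda\beta^\top f_1+\|u\|\,\eta^\top(c\mathbf 1+r)/s_n^2}{\|\eta\|^2},\qquad a_2=\frac{2\lambda\beta^\top f_2}{\|\eta\|^2}.
$$
All the scalar coefficients converge by Lemma B.1.

Let $W=(\mathbf X_If_1,\mathbf X_If_2)$, and write $\mathbf X_I\mathbf X_I^\top=\Omega+WW^\top$. Under the Gaussian law, $\Omega$ is independent of $W$. It is Wishart with $d-2$ degrees of freedom and scale matrix $P_{II}$, whose inverse is
$$
P_{II}^{-1}=\mathrm{Id}+\eta_I\eta_I^\top/\|\eta_{I^c}\|^2.
$$
Since $0<\mu<\min\{\gamma,1\}$, both $d-|I|$ and $\|\eta_{I^c}\|^2$ are of order $n$.

The omitted determinant equals $\det(\Omega)\,D$, where $D=\det(\mathrm{Id}+W^\top\Omega^{-1}W)\ge1$. Weighting by $\det\Omega$ only raises the degrees of freedom to $d$. Call the resulting law $\mathbb Q$. The true conditional law is $\mathbb Q$ weighted by $D$.

*Step 3: concentration.* Under $\mathbb Q$, every nonzero vector $y$ independent of $\Omega$ satisfies
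$$
\frac{y^\top P_{II}^{-1}y}{y^\top\Omega^{-1}y}\sim\chi^2_{d-|I|+1}.
$$
Because $r_I=0$, each column of $W$ is a linear combination of $\mathbf 1$, $\eta_I$ and an independent $\mathcal N(0,P_{II})$ vector. By polarization and Lemma B.1, the $3\times3$ matrix
$$
\Gamma=(\mathbf 1,W)^\top\Omega^{-1}(\mathbf 1,W)
$$
is $\mathbb Q$-overwhelmingly close to a deterministic limit that is continuous in $z$.

The same representation bounds $\mathbb E_{\mathbb Q}D^2$ by a constant. By Cauchy–Schwarz, any event $E$ has true conditional probability at most $C\,\mathbb Q(E)^{1/2}$. So $\Gamma$ converges in the sense of $\rightsquigarrow$ under the true law too.

By (B.7), the first two coordinates of $\beta'$ in our basis are
$$
-(\mathrm{Id}+W^\top\Omega^{-1}W)^{-1}W^\top\Omega^{-1}\mathbf 1,
$$
and $\|\beta'\|^2\le\mathbf 1^\top\Omega^{-1}\mathbf 1$. Hence $u^\top\beta'$ converges, and $\|\beta'\|$ is overwhelmingly bounded.

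The coverage is $p(c)=\Phi(z_n(c))$, where $\Phi$ is the normal distribution function and $z_n(c)=c/s_n(c)$. We have shown that, whenever $c=c_n\to c_\infty(z)$,
$$
z_n(c)\rightsquigarrow z\qquad\text{and}\qquad z_n'(c)=\frac1{s_n}-\frac{c\,u^\top\beta'}{s_n^3}\rightsquigarrow\kappa(z) \tag{B.8}
$$
for a continuous function $\kappa$.

*Step 4: the limit is positive.* The first limit in (B.8) shows that $c_\infty$ is injective. It is therefore an increasing homeomorphism of $\mathbb R$. Let $z_\infty$ be its inverse.

By (B.1), the derivatives $z_n'$ are bounded in $L^2$ on compact intervals, uniformly in the data. We may thus integrate (B.8) to obtain
$$
z_\infty(c_2)-z_\infty(c_1)=\int_{c_1}^{c_2}\kappa(z_\infty(c))\,dc.
$$
So $z_\infty$ is $C^1$ and $\kappa\ge0$. Since $c_\infty$ is also $C^1$, the chain rule gives $c_\infty'\kappa=1$. Hence $\kappa>0$.

The conclusions hold along every convergent sequence or subsequence of offsets. Compactness makes them uniform on $K$. ∎

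### B.4 Proof of Theorem 4.1

All statements below apply to samples of size $n$ and $n-1$.

For $c>0$, a positive dual variable requires $Y_i-X_i^\top\beta\ge c$. On the event (B.4), there are at most $C^2n/c^2$ such points. The same bound holds for negative dual variables when $c<0$. Hence there is a compact interval $K$ such that, overwhelmingly, $N<k-1$ to the left of $K$ and $N\ge k$ to its right. Call this event $E$.

Call an offset $c\in K$ *bad* if the event in Proposition 4.2 fails there. We have $J_++J_-\le C(1+\|\beta'\|)$. Cauchy–Schwarz and (B.1) therefore give
$$
\mathbb E\int_K\mathbf 1\{c\text{ bad}\}(J_++J_-)\,dc\le Ce^{-n/C}. \tag{B.9}
$$
By (B.2), we also have
$$
\mathbb E\Big[\mathbf 1_{E^c}\int_{\mathbb R}(J_++J_-)\,dc\Big]\le Ce^{-n/C}. \tag{B.10}
$$

To prove (4.1), let $\Xi=\int_{\theta_1}^{\theta_{2M+1}}(p')_-\,dc$. By (B.9) and (B.10), $\mathbb E\Xi\le\epsilon_n:=Ce^{-n/C}$. For nondecreasing Lipschitz $\varphi$, pairing consecutive terms of the alternating sum gives
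$$
\varphi(p_1)-\operatorname{Lip}(\varphi)\,\Xi\;\le\;\sum_j(-1)^{j+1}\varphi(p_j)\;\le\;\varphi(p_{2M+1})+\operatorname{Lip}(\varphi)\,\Xi.
$$
Take expectations and apply Theorem 3.1. Choose $\varphi$ to rise linearly from $0$ to $1$, on $[u,u+\sqrt{\epsilon_n}]$ for the right inequality and on $[u-\sqrt{\epsilon_n},u]$ for the left one. The density of $U_{n,k}$ is at most $n$, so (4.1) holds with error $(n+1)\sqrt{\epsilon_n}$. Integrating over $u$ gives the marginal guarantee.

To prove (4.2), note that $J_+\le Cp'$ at every offset in $K$ that is not bad. Substitute this into (B.3). By (B.9) and (B.10), the other offsets contribute an exponentially small amount, so
$$
\nu^+(A)\le Cn\,\mathbb E\int\mathbf 1\{N_T(c)=k-1,\ p(c)\in A\}\,dp(c)+Ce^{-n/C}.
$$
By (A.4) and Theorem 3.1, the first term equals $C\,\mathbb P(U_{n,k}\in A)$. Theorem 3.1 also gives $\nu^-\le\nu^+$, and (4.2) follows. ∎
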